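\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\newcommand{\h}{\hspace*{0.2in}}
\newcommand{\first}{\mathit{first}}
\newcommand{\mpref}{\mathit{mpref}}
\newcommand{\wpref}{\mathit{wpref}}
\newcommand{\mrank}{\mathit{mrank}}
\newcommand{\wrank}{\mathit{wrank}}

\begin{document}
\title{A Simple Proof of Short Paths to Stability for the Stable Marriage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple Proof of Short Paths to Stability}
\institute{}
\maketitle

\begin{abstract}
Consider the stable marriage problem with $m$ men, $w \geq m$ women, and strict and complete preference lists. A theorem of Garg and Hu states that any vector of proposals by the men can be turned into a stable one in at most $2m^2$ moves, each changing the proposal of one man. We give a self-contained proof of a few lines: satisfy blocking pairs within each man's top $m$ choices until none is left, and then let the unmatched men propose. One further counting argument gives the same bound when every blocking pair satisfied has to be the best one for its woman. Both paths can be computed in $O(m^2+w)$ time once the preference and rank tables are in memory. We also show that in the model of Roth and Vande Vate, where any blocking pair of a matching may be satisfied, $2m$ steps suffice.
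\end{abstract}

\section{Introduction}
The stable marriage problem \cite{GS} models the assignment of workers to firms, students to schools, and tasks to servers. Each of $m$ men and $w \geq m$ women strictly ranks everyone on the other side. A matching is stable if no man and woman would both rather be with each other. The Gale--Shapley (GS) algorithm builds a stable matching from nothing. Often, however, an assignment is already in place, and one wants to repair it by a short sequence of local changes.

Knuth \cite{Knuth} observed that satisfying blocking pairs one after another can cycle. Roth and Vande Vate (RVV) \cite{RVV} proved that a suitable order always ends in a stable matching. Garg and Hu \cite{GH} studied the question for {\em proposal vectors}, which record the position of each man on his own list. Their main theorem gives a path of at most $2m^2$ moves from any proposal vector to a stable one, where a move changes the position of one man. They compute the path in $O(m^2+w)$ time.

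If moves were unrestricted, one could run GS and send each man straight to his partner. The substance of the theorem is that every move responds to an instability of the current vector. In Algorithm $\gamma$ of \cite{GH}, a downward move satisfies the best blocking pair of a woman. An upward move advances a man who is unmatched or whose partner is in a blocking pair. The proof first develops two other algorithms, $\alpha$ and $\beta$, which find the least stable vector above a given one and the greatest stable vector below it. It then computes the woman-optimal vector and steers the path by running $\beta$ on an auxiliary vector.

In this paper, we show that no steering is needed. The downward traversal can simply continue until no blocking pair is left, and from such a vector GS cannot fail. The proof uses neither the lattice of stable matchings nor their existence.

The closest earlier argument is that of Ackermann et al.\ \cite{AGMRV}, who reach a stable matching with $2mw$ best responses. They move the matched agents of one side first and the single ones afterwards, with a potential function for each phase. The two-phase plan is theirs. Cseh and Skutella \cite{CS} noted that its first phase may use better responses in place of best ones, and restarting GS from a suitable state goes back to Blum, Roth and Rothblum \cite{BRR}. Carrying out this plan on proposal vectors removes both potential functions. A displaced man keeps his position, so within a phase each man travels in one direction only. The pigeonhole principle confines his moves to $m$ positions, which makes the bound independent of $w$.

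Our contributions, all for strict and complete lists, are as follows.
\begin{itemize}
\item Algorithm $\varepsilon$ proves the theorem of Garg and Hu with at most $2m^2-m$ moves. Each move satisfies a blocking pair or advances an unmatched man (Theorem~\ref{thm:main}).
\item Algorithm $\zeta$ makes at most $2m^2$ moves and, like $\gamma$, satisfies only best blocking pairs of women (Theorem~\ref{thm:best}). Both $\varepsilon$ and $\zeta$ take $O(m^2+w)$ time, given the preference and rank tables.
\item Algorithm $\eta$ takes any matching to a stable one by satisfying at most $2m$ blocking pairs, not necessarily best ones (Theorem~\ref{thm:linear}). It uses the strategy of Diamantoudi, Miyagawa and Xue \cite{DMX}, which is to increase the overlap with a fixed stable matching. We add only the count, of which we know no earlier statement.
\end{itemize}
The first item does not depend on the other two. Our paths may end at a different stable vector than $\gamma$ does, and we do not treat the separate results of \cite{GH} on closest stable vectors.

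\section{Proposal Vectors}
We follow the notation of \cite{GH}. The $k^{th}$ choice of man $p$ is $\mpref[p][k]$, and the position of woman $q$ on his list is $\mrank[p][q]$. The tables $\wpref$ and $\wrank$ play the same roles for the women.

A {\em proposal vector} is an element $G$ of $\{1,\ldots,w\}^m$. In it, man $p$ proposes to the woman $\rho(G,p)=\mpref[p][G[p]]$. A {\em move} changes one component of $G$. It is {\em downward} if the component decreases and {\em upward} if it increases.

\begin{definition}[accepts]
Woman $q$ {\em accepts} man $p$ in $G$ if no man whom she prefers to $p$ proposes to her in $G$.
\end{definition}

Note that $p$ himself need not be proposing to $q$. The notions of \cite{GH} now read as follows. Man $p$ is {\em matched} if $\rho(G,p)$ accepts him. A pair $(p,q)$ is {\em blocking} if $q$ accepts $p$ and $\mrank[p][q]<G[p]$. To {\em satisfy} this pair is to set $G[p]:=\mrank[p][q]$. The vector is {\em stable} if every man is matched and no pair is blocking.

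\begin{definition}[first]
The number $\first(G,p)$ is the least $k$ such that the woman $\mpref[p][k]$ accepts $p$ in $G$.
\end{definition}

The other men propose to at most $m-1$ women, so one of the top $m$ choices of $p$ accepts him. Hence $\first(G,p)$ exists, and
\begin{equation}\label{eq:first}
\first(G,p)\leq m .
\end{equation}

\section{Algorithm $\varepsilon$: Path to Stability}
Algorithm $\varepsilon$, shown in Fig.~\ref{fig:eps}, makes one downward and one upward traversal. The choices in both loops are arbitrary.

\begin{figure}
\fbox{\begin{minipage}{0.97\textwidth}\sf
{\bf input}: preference lists and a proposal vector $I$\\
{\bf output}: a stable proposal vector\\[4pt]
(1) $G:=I$;\\
(2) {\bf while} there is a blocking pair $(p,q)$ with $\mrank[p][q]\leq m$\\
\h\h $G[p]:=\mrank[p][q]$;\\
(3) {\bf while} there is an unmatched man $p$\\
\h\h $G[p]:=\first(G,p)$;\\
(4) {\bf return} $G$;
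\end{minipage}}
\caption{Algorithm $\varepsilon$.\label{fig:eps}}
\end{figure}

For example, let two men both have the list $w_1,w_2,w_3$, let $w_1$ prefer $m_2$, and let $I=(1,3)$. Satisfying $(m_2,w_1)$ gives $(1,1)$, which has no blocking pair. Man $m_1$ is now unmatched, and his move gives the stable vector $(2,1)$.

The only invariant we need is the usual one for GS.

\begin{lemma}\label{lem:up}
Suppose that $G$ has no blocking pair and $p$ is unmatched. Then the move $G[p]:=\first(G,p)$ is upward and creates no blocking pair.
\end{lemma}
\begin{proof}
None of the top $G[p]$ choices of $p$ accepts him, so the move is upward. The woman he leaves keeps a better proposal, so no woman accepts a man whom she did not accept before. A new blocking pair would therefore consist of $p$ and a woman before position $\first(G,p)$ on his list. No such woman accepts him. \qed
\end{proof}

\begin{theorem}\label{thm:main}
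From any proposal vector $I$, Algorithm $\varepsilon$ reaches a stable vector in at most $2m^2-m$ moves. Each downward move satisfies a blocking pair, and each upward move takes an unmatched man to the next woman who accepts him.
\end{theorem}
\begin{proof}
A man $p$ in a blocking pair also blocks with the woman at position $\first(G,p)\leq m$. So no blocking pair is left when loop (2) stops. By Lemma~\ref{lem:up}, loop (3) preserves this and makes only upward moves. When it stops, every man is matched, so $G$ is stable.

Every move lands in $\{1,\ldots,m\}$. Hence each man moves at most $m$ times in loop (2) and at most $m-1$ times in loop (3). \qed
\end{proof}

This proves the theorem of Garg and Hu. A move may skip positions, as it must for any bound independent of $w$: consider $m=1$ and $I=(w)$. If no component of $I$ exceeds $m$, the path has length at most $2m(m-1)$ even when cut into unit steps.

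\subsection{An Efficient Implementation of Algorithm $\varepsilon$}\label{sec:impl}
As in \cite{GH}, we assume that the four tables are in memory. We run the algorithm in three steps, each taking $O(m^2+w)$ time. The work list in Step 2 is adapted from the implementation of $\beta$ in \cite{GH}.

{\em Step 1.} Keep a count of the proposals to each woman. In turn, move each man with $G[p]>m$ to one of his top $m$ choices who has no proposal. This is a move of loop (2) and takes $O(m)$ time.

{\em Step 2.} Call $p$ a {\em suitor} of $q$ if $\mrank[p][q]\leq G[p]$. There are now at most $m^2$ such pairs. One bucket sort on the key $\wrank[q][p]$ gives every woman the list of her suitors in her order of preference. Downward moves create no new suitors.

Keep a work list that initially holds all women. While it is nonempty, remove a woman $q$ from it, and discard men from the front of her list for as long as they are not suitors. If her list is now empty, or its head $p$ proposes to her, she is in no blocking pair. Otherwise $(p,q)$ is blocking, and $p$ is her favorite among the men who block with her. In that case, satisfy $(p,q)$ and add the woman whom $p$ leaves to the work list.

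After this move $q$ is in no blocking pair, and only the woman who was left can have acquired one. So the work list always contains every woman in a blocking pair, and loop (2) is over when it is empty. There are $O(m^2)$ discards and moves, and $O(m^2+w)$ removals from the work list.

{\em Step 3.} Keep the best proposer to each woman and a list of the unmatched men. By Lemma~\ref{lem:up}, $\first(G,p)$ is found by scanning from position $G[p]+1$, at constant cost per position. By \eqref{eq:first}, each man scans fewer than $m$ positions in total.

\section{Algorithm $\zeta$: Best Blocking Pairs}
A blocking pair $(p,q)$ is the {\em best blocking pair} of $q$ if she prefers $p$ to every other man who blocks with her. When $w=m$, the rank condition in loop (2) always holds, so Theorem~\ref{thm:main} already lets us use only such pairs. When $w>m$, the man in the best blocking pair of $q$ may rank her beyond position $m$. The bound $2m^2$ still holds if the women are taken in a suitable order.

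Fix a stable vector $S$, which exists by Theorem~\ref{thm:main}, and let $W$ be the set of the $m$ women matched in $S$. Garg and Hu use this set to trim the input of $\beta$. Algorithm $\zeta$, shown in Fig.~\ref{fig:zeta}, uses it to decide which woman goes first.

\begin{figure}
\fbox{\begin{minipage}{0.97\textwidth}\sf
Run Algorithm $\varepsilon$ with loop (2) replaced by\\[4pt]
(2$'$) {\bf while} some woman is in a blocking pair\\
\h\h choose such a woman, from $W$ if possible;\\
\h\h satisfy her best blocking pair;
\end{minipage}}
\caption{Algorithm $\zeta$.\label{fig:zeta}}
\end{figure}

The next lemma uses the classical counting argument for comparing two stable matchings (see, e.g., \cite{GSo}).

\begin{lemma}\label{lem:W}
If no woman of $W$ is in a blocking pair of $G$, then all proposals in $G$ go to $W$.
\end{lemma}
\begin{proof}
Let $A=\{p : G[p]>S[p]\}$. A man outside $A$ proposes to a woman of $W$, since otherwise he and that woman would block $S$.

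Let $p\in A$ and $q=\rho(S,p)$. Since $(p,q)$ does not block $G$, some man $p'$ whom $q$ prefers to $p$ proposes to her in $G$. Since $(p',q)$ does not block $S$, we have $p'\in A$. Thus each of the $|A|$ women $\rho(S,p)$ with $p\in A$ receives a proposal from $A$. This accounts for all the proposals from $A$. \qed
\end{proof}

\begin{theorem}\label{thm:best}
From any proposal vector $I$, Algorithm $\zeta$ reaches a stable vector in at most $2m^2$ moves. Each downward move satisfies the best blocking pair of a woman, and each upward move takes an unmatched man to the next woman who accepts him. Given the four tables, such a path can be computed in $O(m^2+w)$ time.
\end{theorem}
\begin{proof}
Loop (2$'$) decreases $G$, so it stops, and it leaves no blocking pair. By Lemma~\ref{lem:up}, loop (3) then ends at a stable vector.

A man $p$ makes at most $m$ downward moves to women of $W$. Each of his other moves is made when no woman of $W$ is in a blocking pair. By Lemma~\ref{lem:W}, it starts from a woman $q\in W$. Suppose that two of these other moves start from the same $q$. Each loop is monotone, so $p$ first moves downward from $q$ to some $z\notin W$, and is back at $q$ during loop (3). At that time $z$ has no proposal by Lemma~\ref{lem:W}, so $(p,z)$ is blocking. This contradicts Lemma~\ref{lem:up}. Hence $p$ makes at most $2m$ moves.

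For the time bound, compute $S$ as in Section~\ref{sec:impl}. Let $z_p$ be the first woman outside $W$ on the list of $p$, who is among his top $m+1$ choices. Let $Z$ be the set of these women (empty if $w=m$). If no woman of $W$ is in a blocking pair but a man $p$ is, then $(p,z_p)$ is blocking, because $z_p$ has no proposal by Lemma~\ref{lem:W}. So loop (2$'$) needs only the at most $2m$ women of $W\cup Z$. Skip Step 1 and run Step 2 for these women alone, starting each with her full preference list and always serving $W$ first. The lists have total length at most $2m^2$. Step 3 is unchanged. \qed
\end{proof}

Garg and Hu obtain their sequence of matchings by pairing each woman with her best proposer in each vector of the path. Doing so in Theorem~\ref{thm:best} gives that form of their result: at each step a woman marries her best blocking partner, or a single man marries a woman who accepts him. Here, as in their construction, the blocking pairs are those of the vector, and a woman who is left falls back on her best remaining proposal.

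\section{Algorithm $\eta$: Sequences of Matchings}
We finally turn to the RVV model, in which no proposals are remembered. A matching $M$ is any set of disjoint man--woman pairs. A pair blocks $M$ if each of its members is single or prefers the other to his or her partner. Satisfying the pair adds it to $M$ and deletes the pairs that meet it.

View the stable vector $S$ as a set of $m$ pairs. No pair blocks it. We write $S(x)$ for the partner of $x$ in $S$. Algorithm $\eta$ has one rule: {\em while $M$ has a blocking pair, satisfy one, taken from $S$ if possible.} Call a step that satisfies a pair of $S$ an {\em $S$-step}, and call $M$ {\em settled} if no pair of $S$ blocks it.

\begin{lemma}\label{lem:settled}
A settled matching $M$ matches exactly the same people as $S$.
\end{lemma}
\begin{proof}
We argue as in Lemma~\ref{lem:W}. Let $A$ be the set of men who are single in $M$ or prefer their partner in $S$. The other men are matched into $W$, since $S$ is stable. For $p\in A$, the woman $S(p)$ is matched in $M$ to a man she prefers to $p$, since $M$ is settled. That man lies in $A$, since $S$ is stable. So these $|A|$ women are matched to all of $A$, and $M$ matches the $m$ men onto $W$. \qed
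\end{proof}

\begin{theorem}\label{thm:linear}
From any matching, Algorithm $\eta$ reaches a stable matching after satisfying at most $2m$ blocking pairs.
\end{theorem}
\begin{proof}
An $S$-step raises $|M\cap S|$ by one. After an initial run of $S$-steps, the execution splits into rounds. A round starts at a settled matching $M$, satisfies a pair $\{a,b\}\notin S$, and makes $k\geq 0$ $S$-steps to reach the next settled matching. Since $|M\cap S|\leq m$, it suffices to show that these $k+1$ steps raise $|M\cap S|$ by at least $(k+1)/2$.

By Lemma~\ref{lem:settled}, everyone who loses a partner during the round is matched again at its end. The man in $\{a,b\}$ has a partner in $M$, and the first step leaves her single. So $k\geq 1$. If the first step deletes no pair of $S$, the gain is $k\geq (k+1)/2$.

Otherwise, say that it deletes $\{a,S(a)\}$. Since $\{a,b\}$ does not block $S$, the person $b$ is matched in $S$ and prefers $S(b)$ to $a$. So $b$ has a partner $c\neq S(b)$ in $M$, and only one pair of $S$ is deleted. The first step leaves $S(a)$ and $c$ single, so the round goes on to satisfy $\{a,S(a)\}$ and $\{c,S(c)\}$. Then $b$ cannot keep $a$, so the round also satisfies $\{b,S(b)\}$. These three pairs are distinct, because only the first lies in $M$ and $c\neq S(b)$. Hence $k\geq 3$, and the gain is $k-1\geq (k+1)/2$. \qed
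\end{proof}

\section{Conclusions and Future Work}
For strict and complete lists, the quadratic path to stability follows from two facts: every man is accepted by one of his top $m$ choices, and a GS step creates no blocking pair. In the RVV model a path of length $2m$ always exists, while the empty matching needs $m$ steps. We leave open the least constant $c\in[1,2]$ such that $cm$ steps always suffice.

\end{document}
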